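# Mixing of marked point processes with Gaussian marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling theory for a random field observed at Poisson points rests on the fact that the data inherit the mixing of the field. We ask how well the data, locations included, mix in their own right. Consider a homogeneous Gaussian field on $\mathbb R^d$ with continuous, integrable covariance $R$, sampled at rate $\lambda$. Let $\lambda_c$ be the volume of the set where its spectral density is positive. For $d\ge3$ and $\lambda<\lambda_c$, we show that the mutual information between the data in any two regions at least one unit apart is, within constant factors, the double integral of $R^2$ over those regions. The field itself need not mix at all. For $d=2$ the upper bound holds with $|R|^a$ for every $a<2$, and for $d=1$ with some $a>0$. Neither statement can be improved in general. For $\lambda\ge\lambda_c$, the data outside any bounded set determine the field. As an application, for $\lambda<\lambda_c$ and under a decay condition on $R$, we remove the mixing hypothesis from subsampling and the block bootstrap.

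*AMS subject classifications:* primary 60G60; secondary 60G55, 62G09.

*Keywords and phrases:* Absolute regularity, bootstrap, Gaussian fields, mutual information, nugget effect, Poisson process.

## 1 Introduction and notation

Let $\{X(t),t\in\mathbb R^d\}$ be a real, measurable, homogeneous Gaussian field with mean $\mu$ and covariance $R(h)=\mathrm{Cov}(X(t),X(t+h))$. Our standing assumption is that

$$R\text{ is continuous},\qquad R(0)>0,\qquad \int|R(t)|\,dt<\infty. \tag{1}$$

Thus $R(t)=\int e^{2\pi i t\cdot\xi}f(\xi)\,d\xi$ with a continuous spectral density $f$. The field is seen only at the points of an independent Poisson process $N$ of rate $\lambda>0$. Locations are recorded along with measurements, so the data form the marked point process $\tilde N=\{(t,X(t)):t\in N\}$. We write $|\cdot|$ for volume, $\|\cdot\|$ for the sup-norm, $\rho$ for the associated distance between sets, and $Q_r=[-r,r]^d$.

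Politis, Paparoditis and Romano (1997) developed block resampling for such data, without assuming normality. Their Lemma 1 transfers mixing bounds from $X$ to $\tilde N$, and their theorems accordingly assume that $X$ mixes. This excludes some familiar models. If $R(t)=e^{-t\cdot t}$, for instance, the field on any small cube determines the field everywhere. The statistician, however, never sees the field on a whole cube. This suggests the converse question: *when does $\tilde N$ mix, and how fast, if no mixing is assumed of $X$?*

The answer involves the Nyquist–Landau rate

$$\lambda_c=|\{\xi:f(\xi)>0\}|\in(0,\infty].$$

Let $I(E_1,E_2)$ be the mutual information between the data in $E_1$ and the data in $E_2$. For $d\ge3$ we prove that

$$I(E_1,E_2)\asymp\int_{E_1}\int_{E_2}R(s-t)^2\,ds\,dt,$$

uniformly over all Borel sets with $\rho(E_1,E_2)\ge1$, if and only if $\lambda<\lambda_c$. For $d=1,2$ we find exactly which powers of $|R|$ give an upper bound valid for all fields with $\lambda<\lambda_c$.

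Mixing of Gaussian processes on a lattice or in continuous time is classical; cf. Kolmogorov and Rozanov (1960), Ibragimov and Rozanov (1978), and Doukhan (1994, Section 2.1). For irregular locations, Bachoc and Furrer (2016) bound the covariance matrix from below, and Bachoc et al. (2020) prove limit theorems for transformed Gaussian data. Both papers need a minimal spacing, which a Poisson process lacks, and the eigenvalue bound needs $f>0$ everywhere. Kunis and Nagel (2020) and Li (2024) obtain matrix bounds for deterministic nodes under restrictions on clustering. Błaszczyszyn, Yogeshwaran and Yukich (2026) work with a notion of mixing tested only on bounded Lipschitz functions. We know of no earlier bound on the strong mixing coefficients of $\tilde N$ for a field that does not itself mix.

Section 2 gives definitions and a lemma on covariance matrices. Section 3 presents the mixing results, and Section 4 applies them to resampling. Some comments follow in Section 5, and Section 6 collects the proofs.

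## 2 Some background and a useful lemma on covariance matrices

For a Borel set $E_1$, let $\tilde{\mathcal F}(E_1)$ be generated by the marked points located in $E_1$. For the pair $\tilde{\mathcal F}(E_1),\tilde{\mathcal F}(E_2)$, let $\alpha(E_1,E_2)$ be the strong mixing coefficient. Let $\beta(E_1,E_2)$ be the total variation distance, and $I(E_1,E_2)$ the Kullback–Leibler divergence, of the joint law from the product of the marginals. By Pinsker's inequality,

$$2\alpha\le\beta\le\sqrt{I/2}. \tag{2}$$

Denote by $\alpha_{\tilde N}(k;l)$ and $I_{\tilde N}(k;l)$ the suprema of $\alpha$ and $I$ over Borel sets with $|E_1|\le l$ and $\rho(E_1,E_2)\ge k$. The size of $E_2$ is not restricted. For $d=1$ put $\beta(k)=\beta((-\infty,0],[k,\infty))$, and call $\tilde N$ absolutely regular if $\beta(k)\to0$.

The coefficients $\bar\alpha_X(k;l)$ of Politis et al. (1997) compare the *field* on two translates of a convex set of volume at most $l$. Even these can fail to decay. Suppose $f$ has an exponential moment, as it does for $R(t)=e^{-t\cdot t}$, for the Cauchy models $(1+t\cdot t)^{-b}$ with $b>d/2$, and for all band-limited fields. Then $t\mapsto\mathrm{Cov}(Y,X(t))$ is real analytic for every $Y$ in the linear span of the field. Hence the values on any cube span all the others, and $\bar\alpha_X(k;l)=1/4$ for all $k$ and all $l>0$.

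For a finite set $\omega\subset\mathbb R^d$, write $\Sigma(\omega)=(R(s-t))_{s,t\in\omega}$ and $\omega^t=\{s-t:s\in\omega,\ s\ne t\}$. Matrix inequalities refer to quadratic forms.

**Lemma 1** *Assume (1) and $\lambda<\lambda_c$. There exist $p>0$ and a measurable function $\nu\ge0$ of locally finite sets, nonincreasing under inclusion, such that*

$$\Sigma(\omega)\ge\mathrm{diag}\big(\nu(\omega^t)^2:t\in\omega\big)\quad\text{for all finite }\omega, \tag{3}$$

$$\sup_{\|h\|\ge1}E\,\nu(N\cup\{h\})^{-p}<\infty. \tag{4}$$

*If $d\ge2$, or if $f>0$ everywhere, $p$ can be any number in $(0,d)$.*

In geostatistical language, the data have a hidden "nugget effect." Given the locations, the marks are distributed as a Gaussian vector plus independent errors, whose variances are rarely small. For a mean-square differentiable field, (3) forces $\nu(N)\le C\rho(\{0\},N)$, so $p=d$ is impossible. This is how the dimension enters our results.

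## 3 Mixing inequalities for marked point processes

We can now state the main result.

**Theorem 1** *Assume (1) and $\lambda<\lambda_c$. Choose $a>0$ as follows:*

- *$a=2$ if $d\ge3$;*
- *any $a<2$ if $d=2$;*
- *any $a<1$ if $d=1$ and $f>0$ everywhere;*
- *$a$ sufficiently small, depending on $R$ and $\lambda$, if $d=1$ and $f$ has zeros.*

*Let $\gamma=\int|R|+R(0)/\lambda$. There is a finite $C=C(R,\lambda,a)$ such that, for all Borel sets with $\rho(E_1,E_2)\ge1$,*

$$\frac1{2\gamma^2}\int_{E_1}\!\int_{E_2}R(s-t)^2\,ds\,dt\ \le\ I(E_1,E_2)\ \le\ C\int_{E_1}\!\int_{E_2}|R(s-t)|^a\,ds\,dt. \tag{5}$$

**Remark 1** The squared exponential and Cauchy models have $f>0$ everywhere, so (5) applies to them at every sampling rate. When $R\ge0$, the constant $\gamma$ is Karr's (1986) asymptotic variance of the sample mean.

The restriction on the rate cannot be dropped.

**Theorem 2** *Assume (1) and $\lambda\ge\lambda_c$. For every $r$, each $X(t)$ is almost surely equal to an $\tilde{\mathcal F}(Q_r^c)$-measurable variable. Moreover, $\inf_r\alpha(Q_\eta,Q_r^c)>0$ for every $\eta>0$. If $d=1$, then $\beta(k)=1$ for all $k>0$.*

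**Corollary 1** *Assume (1).*

*(a) If $d\ge2$ and $0<l<\infty$, then $\alpha_{\tilde N}(k;l)\to0$ as $k\to\infty$ if and only if $\lambda<\lambda_c$.*

*(b) If $d\ge3$ and $\lambda<\lambda_c$, then $I_{\tilde N}(k;l)\asymp l\int_{\|h\|\ge k}R(h)^2dh$, uniformly in $k\ge1$ and $l>0$.*

*(c) If $d=1$ and $R$ decays faster than every power, then $\tilde N$ is absolutely regular if and only if $\lambda<\lambda_c$. In that case $\beta(k)$ also decays faster than every power.*

**Remark 2** The manner in which $f$ vanishes plays no role in these criteria, in contrast with lattice sampling. Take $d=1$ and $f(\xi)=\exp(-\xi^2-1/\sin^2\pi\xi)$. The samples at the integers are perfectly predictable from their past, by the Kolmogorov–Szegő formula. The Poisson samples are absolutely regular at every rate.

**Remark 3** Theorem 2 rests on a count of dimensions per unit volume, an idea due to Landau (1967). For completeness of random exponentials on an interval, see Seip and Ulanovskii (1997) and Ghosh (2015). For ergodic arguments about separated sets at critical density, see Persico (2026).

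The lower bound in (5) rules out $a>2$ whenever $R$ has unbounded support. The other restrictions on $a$ are also needed.

**Theorem 3** *(a) For $d\in\{1,2\}$ and any $\lambda$, there is a field satisfying (1), with $f>0$ everywhere, for which the upper bound in (5) with $a=d$ fails for every $C$.*

*(b) For $d=1$ and any $a>0$, there are a field satisfying (1) and a rate $\lambda<\lambda_c$ for which that upper bound fails for every $C$.*

## 4 "Block" resampling without mixing of the field

Suppose the data are observed on a compact convex set $K$. Let $\mathrm{diam}(K)$ be the side of the largest coordinate cube inside $K$, and $\mathrm{Diam}(K)$ the side of the smallest one containing it. Let $\hat\theta_K$ be a real statistic estimating $\theta$, which is unchanged when the window and its data are translated together. The scheme of Politis et al. (1997, Section 4), written for a general statistic, is as follows.

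- For $c\in(0,1)$ put $B=cK$ and $l=\lfloor c^{-d}\rfloor$.
- Draw $Y_1,\dots,Y_l$ independently and uniformly from $\{y:B+y\subset K\}=(1-c)K$.
- Put $\theta^*=l^{-1}\sum_i\hat\theta_{B+Y_i}$, and let $P^*,E^*,\mathrm{Var}^*$ refer to these draws, given the data.

Limits are taken along a sequence with $\mathrm{Diam}(K)=O(\mathrm{diam}(K))$, $c\to0$ and $c^d|K|\to\infty$.

**Theorem 4** *Assume (1) and $\lambda<\lambda_c$. If $d\ge2$, let $R(h)=O(\|h\|^{-d-\epsilon})$ for some $\epsilon>0$. If $d=1$, let $R$ decay faster than every power. Suppose that, for positive constants $\tau_K,\tau_B$, both $\tau_K(\hat\theta_K-\theta)$ and $\tau_B(\hat\theta_B-\theta)$ converge in law to $J$.*

*(a) If $\tau_B/\tau_K\to0$, then at each continuity point of $J$,*
$$P^*\big(\tau_B(\hat\theta_{B+Y_1}-\hat\theta_K)\le x\big)\xrightarrow{P}J(x).$$

*(b) Suppose $\tau_K=\sqrt{|K|}$, $\tau_B=\sqrt{|B|}$, $J$ is centered normal with variance $v>0$, and $|B|E(\hat\theta_B-\theta)^2\to v$. Then $|K|\mathrm{Var}^*\theta^*\xrightarrow{P}v$, and*
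$$\sup_x\Big|P^*\big(\sqrt{|K|}(\theta^*-E^*\theta^*)\le x\big)-P\big(\sqrt{|K|}(\hat\theta_K-\theta)\le x\big)\Big|\xrightarrow{P}0.$$

**Remark 4** Given Theorem 1, the argument is standard. For (a) under mixing of the field, see Politis, Paparoditis and Romano (1998). For the passage to (b), see Bickel and Freedman (1981) and Tewes, Politis and Nordman (2019). The existence of a limit law remains a hypothesis.

## 5 Concluding remarks

We close with an extension and two limitations.

- Processing the two regions separately cannot increase mutual information. The upper bound in (5) therefore covers non-Gaussian marks $G(X(t),\varepsilon_t)$, with $G$ measurable and i.i.d. errors $\varepsilon_t$. By thinning, it also covers inhomogeneous Poisson processes with intensity at most $\lambda<\lambda_c$.
- Theorem 2 says that mixing fails for $\lambda\ge\lambda_c$. It does not say that resampling fails there.
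- We have not determined the best exponent for an individual field in $d=1$, nor the growth of $C$ as $\lambda\uparrow\lambda_c$.

## 6 Technical proofs

The positive constants $C,c_0$ may change from line to line. We use Mecke's formula,
$$E\sum_{t\in N}h(t,N)=\lambda\int Eh(t,N\cup\{t\})\,dt\qquad(h\ge0),$$
and its version for pairs; see Last and Penrose (2018, Chapter 4).

Put $e_t(\xi)=e^{2\pi it\cdot\xi}$. For compact $S$, let $PW_S$ consist of the continuous $L^2$ functions whose Fourier transform vanishes off $S$. Define
$$\sigma_S(\omega)=\max\{|F(0)|:F\in PW_S,\ \|F\|_2\le1,\ F=0\text{ on }\omega\}.$$
This is the distance in $L^2(S)$ from $1$ to the span of $\{e_t:t\in\omega\}$. It is measurable and nonincreasing in $\omega$, and $\sigma_S(\omega\cap Q_r)\downarrow\sigma_S(\omega)$.

Let $\phi$ be a trigonometric sum with frequencies in $Q_\delta$, with $|\phi|\le1$, and with $\phi=0$ on $\omega'$. Multiplying $F$ by $\phi$ gives
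$$\sigma_{S+Q_\delta}(\omega\cup\omega')\ge|\phi(0)|\,\sigma_S(\omega). \tag{6}$$
For a single point $t$ and $L>0$, choose $i$ with $|t_i|=\|t\|$ and take $\phi(s)=\sin\big(\pi(s_i-t_i)/(2\max(L,\|t\|))\big)$. Then
$$\sigma_{S+Q_{1/(4L)}}(\omega\cup\{t\})\ge\min(1,\|t\|/L)\,\sigma_S(\omega). \tag{7}$$
Such factors, and the duality in the proof of Lemma 1, are standard for Fourier matrices; cf. Kunis and Nagel (2020) and Li (2024).

**Lemma 2** *For compact $S$, $E\sigma_S(N)^2\ge|S|-\lambda$.*

**Proof.** Call a family $\{u_t:t\in N\}\subset L^2(S)$ covariant if $u_t=e_t\,u(N-t)$ for a measurable map $u$. For any $S$ of finite measure, Mecke's formula, homogeneity and Plancherel's theorem give
$$E\sum_{t\in N}|\langle1,u_t\rangle|^2=\lambda E\|u(N\cup\{0\})\|_2^2. \tag{8}$$

Let $N_\eta$ consist of the points of $N$ with no other point within distance $\eta$. Since $S$ is compact, the map $T:\ell^2(N_\eta)\to L^2(S)$ with $T\delta_t=e_t$ is bounded, by the Plancherel–Pólya inequality. Let $U$ be the partial isometry in its polar decomposition. It is the strong limit of $T(T^*T+\epsilon)^{-1/2}$ as $\epsilon\downarrow0$.

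The vectors $u_t=U\delta_t$, extended by zero off $N_\eta$, are covariant and have norm at most one. Also $UU^*$ is the projection onto the closed span of $\{e_t:t\in N_\eta\}$. Thus (8) gives $|S|-E\sigma_S(N_\eta)^2\le\lambda$. Let $\eta\downarrow0$. ∎

The next lemma is a Poisson form of a one-sided inequality of Talagrand (1995, Section 2.3). We prove it by the tensorization method of Maurey (1991).

**Lemma 3** *Let $\mathcal A$ be a nonempty measurable class of finite subsets of a cube $Q$, closed under taking subsets. Let $Z(\omega)$ be the least number of deletions that bring $\omega$ into $\mathcal A$. If $N_1$ is Poisson with rate $\lambda e^\kappa$, $\kappa>0$, then*
$$P(N_1\cap Q\in\mathcal A)\;Ee^{\kappa Z(N\cap Q)}\le1.$$

**Proof.** Fix a large integer $k$. Let $x$ be uniform on $Q$ with probability $\lambda|Q|/k$, and equal to a symbol $\emptyset$ otherwise. Define $y$ likewise with $\lambda e^\kappa$. Put $\chi(x,y)=1\{x\ne\emptyset,\ x\ne y\}$.

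Suppose bounded functions $\varphi,\psi\ge0$ satisfy $\varphi(x)\psi(y)\le e^{\kappa\chi(x,y)}$ for all $x,y$. We claim that $E\varphi(x)E\psi(y)\le1$. Rescale so that $\sup\psi=1$. Then $\varphi(\emptyset)\le1$, and for $t\in Q$,
$$\varphi(t)-1\le\varphi(t)(1-\psi(t))\le e^\kappa(1-\psi(t)).$$
With $u=\lambda e^\kappa k^{-1}\int_Q(1-\psi)$, we get $E\varphi\le1+u$ and $E\psi\le1-u$. The claim follows.

Integrating one coordinate at a time extends the claim to $k$ independent coordinates, with $\sum_i\chi(x_i,y_i)$ in place of $\chi$. Identify a $k$-tuple with the set of its entries in $Q$. If $y\in\mathcal A$, then $Z(x)\le\sum_i\chi(x_i,y_i)$. So we may take $\varphi=e^{\kappa\min(Z,j)}$ and $\psi=1_{\mathcal A}$. As $k\to\infty$, the two random sets converge in total variation to $N\cap Q$ and $N_1\cap Q$. Finally let $j\to\infty$. ∎

**Lemma 4** *Let $S$ be compact, $|S|>\lambda$ and $\delta>0$. If $d\ge2$, then $E\sigma_{S+Q_{2\delta}}(N)^{-p}<\infty$ for $0<p<d$. If $d=1$, this holds for $0<p<p(\delta)$, where $p(\delta)>0$ and $p(\delta)\to1$ as $\delta\to\infty$.*

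**Proof.** Choose $\kappa>0$ with $\lambda e^\kappa<|S|$. By Lemma 2, $P(\sigma_S(N_1)\ge c_0)\ge c_0$. Apply Lemma 3 to $\mathcal A=\{\sigma_S\ge c_0\}$. For all $r$ and $n$, outside an event of probability at most $Ce^{-\kappa n}$, there is a set $D\subset N$ with
$$\#D\le n,\qquad\sigma_S((N\cap Q_r)\setminus D)\ge c_0. \tag{9}$$
We now put back the points of $D$, using (6) and (7) with $L=n/(4\delta)$. All bounds are uniform in $r$, so they pass to $N$ as $r\to\infty$.

*The case $d=1$.* By (7), restoring $D$ enlarges the spectrum by at most $Q_\delta$. It multiplies the bound in (9) by at least $e^{-\Xi}$, where $\Xi=\sum_{t\in N\cap Q_L}\log(L/|t|)$. For $0<\vartheta<1$, the Poisson exponential formula gives $Ee^{\vartheta\Xi}=e^{bn}$, with $b=\lambda\vartheta/(2\delta(1-\vartheta))$. Hence
$$P\big(\sigma_{S+Q_\delta}(N)<c_0e^{-(b+\kappa)n/\vartheta}\big)\le Ce^{-\kappa n}.$$
Every $p<\vartheta\kappa/(\kappa+b)$ is therefore allowed, which proves this case.

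*The case $d\ge2$.* Here most of $D$ can be restored in large groups, at a negligible cost per point. For large $n$ put
$$\ell=\log n,\quad n_0=\lceil n/\ell^2\rceil,\quad u=e^{-\ell^3},\quad m=\lceil\ell^4\rceil,\quad M=(m+1)^d,\quad\epsilon=u^{dm}.$$
Let $V$ be the $M$-dimensional span of the functions $e^{\pi i k\cdot t/L}$, $k\in\{0,\dots,m\}^d$. We first check the elementary Remez-type bound
$$|\{t\in Q_L:|\phi(t)|<\epsilon\}|\le dmu\,|Q_L|\qquad(\phi\in V,\ \sup|\phi|=1). \tag{10}$$
For $|z|=1$ and any complex $z_j$,
$$|z-z_j|\ge(1+|z_j|)\,\big|\sin\tfrac12(\arg z-\arg z_j)\big|.$$
By factoring, a polynomial of degree at most $m$ is at least $u^m$ times its maximum modulus on all but a fraction $mu$ of the unit circle. Start from a maximum point of $|\phi|$ and replace its coordinates, one at a time, by independent uniform ones. This gives (10).

The sup-norm unit sphere of $V$ has an $\epsilon/2$-net with at most $(6/\epsilon)^{2M}$ elements. By (10), the probability that some net element has modulus below $\epsilon$ at $n_0$ points of $N\cap Q_L$ is at most
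$$(6/\epsilon)^{2M}(\lambda dmu|Q_L|)^{n_0}=\exp\{-(1+o(1))n\ell\}\le e^{-\kappa n}.$$
Outside that event, every $D'\subset N\cap Q_L$ with at least $n_0$ points satisfies
$$\sup|\phi|\le(2/\epsilon)\max_{D'}|\phi|\qquad\text{for all }\phi\in V. \tag{11}$$

In such a set $D'$ choose Fekete points, that is, $M$ points maximizing the modulus of the interpolation determinant for $V$. The maximum is nonzero by (11). By Cramer's rule, the associated Lagrange functions $\phi_1,\dots,\phi_M$ are bounded by one on $D'$. They sum to the constant $1$, so $|\phi_i(0)|\ge1/M$ for some $i$. By (11), the function $\epsilon\phi_i/2$ is bounded by one everywhere. It vanishes at $M-1\ge m^2$ points of $D'$ and has modulus at least $\epsilon/(2M)$ at the origin.

Apply this repeatedly to the unrestored points of $D\cap Q_L$, using (6), until fewer than $n_0$ remain. There are at most $n/m^2$ steps. Together they enlarge the spectrum by at most $Q_{2\delta/m}\subset Q_\delta$, and they contribute a factor of at least
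$$(\epsilon/2M)^{n/m^2}\ge e^{-Cn/\ell}.$$
Restore the rest of $D$ by (7), adding another $Q_\delta$ to the spectrum. Points outside $Q_L$ contribute the factor one. The others contribute at least $L^{-n_0}\Pi$, where $\Pi=\prod_{t\in N\cap Q_1}\|t\|$. Therefore
$$P\big(\sigma_{S+Q_{2\delta}}(N)<\Pi\,e^{-Cn/\log n}\big)\le Ce^{-\kappa n},$$
so $\Pi/\sigma_{S+Q_{2\delta}}(N)$ has moments of all orders. Finally,
$$E\Pi^{-p}=\exp\Big\{\lambda\int_{Q_1}(\|t\|^{-p}-1)\,dt\Big\}<\infty\qquad(p<d).$$
Hölder's inequality completes the proof. ∎

**Proof of Lemma 1.** Choose a compact $S$ with $|S|>\lambda$, and $\delta>0$, such that $f\ge c_0$ on $S''=S+Q_{4\delta}$. If $f>0$ everywhere, $\delta$ can be arbitrarily large. Put $S'=S+Q_{3\delta}$ and
$$W(\omega)=1+\sum_{s\in\omega}(1+\|s\|)^{-d-1}.$$

Fix a finite $\omega$, and write $\sigma_t=\sigma_{S'}(\omega^t)$ and $W_t=W(\omega^t)$. Choose $F_t\in PW_{S'}$ of norm at most one, equal to $\sigma_t$ at $t$ and to zero on the rest of $\omega$. Note that $|F_t|\le|S'|^{1/2}$. Let $\psi\in PW_{Q_\delta}$ be a Schwartz function with $\psi(0)=1$, and put $G_t=F_t\,\psi(\cdot-t)$.

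Then $G_t\in PW_{S''}$ and $|\langle G_s,G_t\rangle|\le C(1+\|s-t\|)^{-d-1}$. Consequently $G=\sum y_tG_t$ satisfies $\|G\|_2^2\le C\sum y_t^2W_t$ for real $y_t$. For a real vector $x$, the Cauchy–Schwarz inequality gives
$$\sum_tx_ty_t\sigma_t=\int_{S''}\Big(\sum_tx_te_t\Big)\hat G\le C\,(x'\Sigma(\omega)x)^{1/2}\Big(\sum_ty_t^2W_t\Big)^{1/2}.$$
Taking $y_t=x_t\sigma_t/W_t$ yields (3) with $\nu=c_0\,\sigma_{S'}/\sqrt W$.

For $\|h\|\ge1$, (7) gives $\sigma_{S'}(N\cup\{h\})\ge\min(1,4\delta)\,\sigma_{S+Q_{2\delta}}(N)$. Also $W(N\cup\{h\})\le2W(N)$, and $W(N)$ has all moments. Thus (4) follows from Lemma 4 and Hölder's inequality. ∎

**Proof of Theorem 1.** Mutual information is continuous along increasing $\sigma$-algebras (Pinsker (1964)), so we may assume $E_1,E_2$ bounded. Put $\omega_i=N\cap E_i$ and $\omega=\omega_1\cup\omega_2$. Let $\Sigma_1,\Sigma_2,\Sigma_{12}$ be the blocks of $\Sigma(\omega)$, which is nonsingular because $f>0$ on an open set. Let $r_j$ be the singular values of $\Gamma=\Sigma_1^{-1/2}\Sigma_{12}\Sigma_2^{-1/2}$.

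Since $\omega_1$ and $\omega_2$ are independent, the joint law and the product law give the locations the same distribution. The chain rule for divergence and the formula for Gaussian vectors therefore give
$$I(E_1,E_2)=-\tfrac12E\sum_j\log(1-r_j^2). \tag{12}$$

For the lower bound, note that $\Sigma_i\le\mathrm{diag}(\Delta_s)$, where $\Delta_s=\sum_{s'\in\omega_i}|R(s-s')|$ for $s\in\omega_i$. Hence
$$2I\ge E\,\mathrm{tr}(\Sigma_1^{-1}\Sigma_{12}\Sigma_2^{-1}\Sigma_{12}')\ge E\sum_{s\in\omega_1,\,t\in\omega_2}\frac{R(s-t)^2}{\Delta_s\Delta_t}.$$
After Mecke's formula is applied, the two denominators are independent, each with mean at most $\lambda\gamma$. Jensen's inequality gives the lower bound.

For the upper bound, take $p>a$ in Lemma 1 and put $\epsilon=\min(1/2,(p-a)/a)$. Define the almost surely finite matrices
$$A_i=\mathrm{diag}\big(\nu(\omega_i^s)^{-2}\big)_{s\in\omega_i}\quad(i=1,2),\qquad A_3=\mathrm{diag}\big(\nu(\omega^s)^{-2}\big)_{s\in\omega_1}.$$
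By (3), $\Sigma_i^{-1}\le A_i$. Applying (3) to $\omega$ and taking the first diagonal block of $\Sigma(\omega)^{-1}$ gives
$$\Sigma_1^{-1/2}(1-\Gamma\Gamma')^{-1}\Sigma_1^{-1/2}\le A_3.$$
The weighted geometric mean $U^{1/2}(U^{-1/2}VU^{-1/2})^\epsilon U^{1/2}$ of positive definite matrices is increasing in both $U$ and $V$ (Kubo and Ando (1980)). It follows that
$$\Sigma_1^{-1/2}(1-\Gamma\Gamma')^{-\epsilon}\Sigma_1^{-1/2}\le A:=A_1^{1-\epsilon}A_3^\epsilon.$$
With $H=A^{1/2}\Sigma_{12}A_2^{1/2}$ we can write
$$(1-\Gamma\Gamma')^{-\epsilon/2}\Gamma=\big[(1-\Gamma\Gamma')^{-\epsilon/2}\Sigma_1^{-1/2}A^{-1/2}\big]\,H\,\big[A_2^{-1/2}\Sigma_2^{-1/2}\big].$$
Both brackets are contractions. So the numbers $r_j(1-r_j^2)^{-\epsilon/2}$ are dominated by the singular values of $H$.

Because $a\le2$, we have $-\log(1-r^2)\le C\{r(1-r^2)^{-\epsilon/2}\}^a$ on $[0,1)$. Concavity and subadditivity of $x^{a/2}$ now give
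$$-\sum_j\log(1-r_j^2)\le C\,\mathrm{tr}(HH')^{a/2}\le C\sum_s\big((HH')_{ss}\big)^{a/2}\le C\sum_{s,t}|H_{st}|^a.$$
By (12) and Mecke's formula,
$$I\le C\int_{E_1}\!\int_{E_2}|R(s-t)|^a\,E\big[U_1^{a(1-\epsilon)}U_2^aU_3^{a\epsilon}\big]\,ds\,dt,$$
where $U_1=1/\nu(\omega_1-s)$, $U_2=1/\nu(\omega_2-t)$ and $U_3=1/\nu((\omega\cup\{t\})-s)$.

Since $\|s-t\|\ge1$, monotonicity and (4) bound the $p$th moments of all three variables uniformly. Moreover, $U_1$ and $U_2$ are independent. By Hölder's inequality the expectation is at most
$$\big(EU_1^{p(1-\epsilon)}\,EU_2^p\big)^{a/p}\big(EU_3^{a\epsilon p/(p-a)}\big)^{1-a/p}\le C.\qquad∎$$

**Proof of Theorem 2.** Let $S=\{f>0\}$, which now has finite measure. Represent $X(t)-\mu$ by $v_t=e_t\sqrt f\in L^2(S)$, and let $\mathcal H$ be the closed span of $\{v_t:t\in N\}$.

Thin $N$ to a process $N'$ of rate $\lambda'<\lambda_c$. By Lemma 1 and Mecke's formula, almost surely no $v_t$, $t\in N'$, lies in the closed span of the others. Let $u_t$ be the normalized component of $v_t$ orthogonal to $\{v_s:s\in N',\ s_1<t_1\}$. This family is covariant and orthonormal. By (8) and Bessel's inequality, the projection of $1$ onto $\mathcal H$ has expected squared norm at least $\lambda'$.

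Letting $\lambda'\uparrow\lambda_c=\|1\|_2^2$ shows that $1\in\mathcal H$ almost surely. By homogeneity, $e_s\in\mathcal H$ for all rational $s$, so $\mathcal H=L^2(S)$. The same holds for $N\setminus Q_r$, whose law is that of $N$ conditioned on an event of positive probability. Hence the kriging predictors of $X(t)$ from $N\cap(Q_{r'}\setminus Q_r)$ converge to $X(t)$ in mean square as $r'\to\infty$. This proves the first assertion.

For the second, we may take $\eta$ so small that $R>0$ on $Q_\eta$. Consider the event that $Q_\eta$ contains exactly one point and that its mark exceeds $\mu$. It has positive covariance with $\{X(0)>\mu\}$, which belongs to every $\tilde{\mathcal F}(Q_r^c)$ up to null sets.

Finally let $d=1$. Let $\mathcal H_j$ and $\mathcal H^k$ be the closed spans of the $v_t$, $t\in N$, with $t\le j$ and $t\ge k$ respectively. Suppose the maximal correlation of $\mathcal H_0$ and $\mathcal H^k$ is below one. Then $\mathcal H_{-n}+\mathcal H^k$ is both closed and dense for each $n\ge0$. As $\mathcal H_0\cap\mathcal H^k=\{0\}$, this forces $\mathcal H_0=\mathcal H_{-n}$ for all $n$.

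The events $\{\mathcal H_j=\bigcap_n\mathcal H_{-n}\}$ decrease in $j$ and have equal probabilities, so they coincide almost surely. Thus $\mathcal H_0=\mathcal H_j$ for all $j$, and $\mathcal H_0\supset\mathcal H^k$. This is a contradiction, so the maximal correlation is almost surely one.

A bivariate normal law with correlation tending to one has total variation distance tending to one from the product of its marginals. Conditioning on the locations, as in (12), gives $\beta(k)=1$. ∎

**Proof of Corollary 1.** For $\lambda<\lambda_c$ and $k\ge1$, Theorem 1 gives $I_{\tilde N}(k;l)\le Cl\int_{\|h\|\ge k}|R|^a$. For $d=1$ it gives $\beta(k)^2\le C\int_k^\infty h|R(h)|^a\,dh$. Together with (2) and Theorem 2, these prove (a), (c) and the upper bound in (b).

For the lower bound in (b), let $E_1$ consist of $j$ cubes of volume $l/j$, and let $E_2$ be the set of points at distance at least $k$ from $E_1$. In (5), let the distances between the cubes tend to infinity, and then let $j\to\infty$. ∎

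**Proof of Theorem 3.** We add faint oscillations that only exceptional configurations can detect. Let $d\le2$. Fix a Schwartz covariance $g$ with $g(0)=1$, whose spectral density is positive exactly on the interior of $Q_1$. Then $g\ge1/2$ on $Q_{1/12}$. We construct
$$R(t)=R_0(t)+\sum_{j\ge1}\epsilon_j^2\,g(t/T_j)\cos(2\pi\zeta_jt_1),\qquad T_j=\epsilon_j^{-1/2}, \tag{13}$$
with $R_0$ a Schwartz covariance. This satisfies (1) if $\sum\epsilon_j<\infty$.

*The inductive step.* Let $\bar R$ be the sum built so far, and drop the index $j$ of the next term. Let $E_1=[0,L]^d$ with $1\le L=O(\log(1/\epsilon))$, and let $E_2$ be its translate by $T/24$ along the first axis.

Suppose that, on the event that $E_1$ contains exactly $n$ points, we have measurably chosen a real unit vector $(w_s)$ indexed by those points. Put
$$v=\sum_{s,s'}w_sw_{s'}\bar R(s-s'),\qquad q=E\Big[\frac{\epsilon^2}{v+n\epsilon^2};\ N(E_1)=n\Big].$$
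Below we arrange that
$$q/(L^d\epsilon^a)\to\infty\quad\text{as }\epsilon\to0. \tag{14}$$

Choose $\tilde w$ and $\tilde v$ on $E_2$ by the same rule. With the new term added to $\bar R$, the sums $\sum w_sX(s)$ and $\sum\tilde w_tX(t)$ have conditional variances at most $v+n\epsilon^2$ and $\tilde v+n\epsilon^2$. Their conditional covariance is a term not depending on $\zeta$, plus
$$\epsilon^2\sum_{s,t}w_s\tilde w_t\,g((s-t)/T)\cos(2\pi\zeta(t_1-s_1)).$$
For small $\epsilon$, the numbers $t_1-s_1$ are positive and almost surely distinct, and the values of $g$ are at least $1/2$. The long-run average over $\zeta$ of the squared covariance is therefore at least $\epsilon^4/8$.

Let $\varrho$ be the conditional correlation of the two sums, set to zero unless both windows contain $n$ points. By Fatou's lemma and independence of the windows, some $\zeta$ gives $E\varrho^2\ge q^2/9$. By (12), $I(E_1,E_2)\ge\frac12E\varrho^2$.

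On the other hand, $\bar R$ decays rapidly, so the new covariance is at most $2\epsilon^2$ in modulus on $E_1-E_2$. The double integral on the right of (5) is then at most $L^{2d}(2\epsilon^2)^a$. By (14), the ratio of $\frac12E\varrho^2$ to this integral exceeds $2j$ for small $\epsilon$.

With the weights fixed, both quantities are continuous under uniformly small changes of the covariance. So the ratio stays above $j$ if the later $\epsilon_i$ decrease fast enough. The upper bound in (5) then fails for the covariance (13). It remains to arrange (14).

*Part (a).* Take $R_0(t)=e^{-t\cdot t}$, so that $f>0$, and take $L=1$.

For $d=2$, take $n=2$ and $w=(1,-1)/\sqrt2$. Then $v\le C\|s-s'\|^2$, so
$$q\ge c_0\int_{Q_{1/2}}\frac{\epsilon^2\,dh}{\|h\|^2+\epsilon^2}\ge c_0\epsilon^2\log(1/\epsilon).$$

For $d=1$, take $n=3$. If the successive gaps are $h,h'$, let $w$ be proportional to $(h',-h-h',h)$. Taylor's formula gives $v\le C(hh')^2$. Hence
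$$q\ge c_0P(N(E_1)=3,\ hh'\le\epsilon)\ge c_0\epsilon\log(1/\epsilon).$$
In both cases (14) holds with $a=d$.

*Part (b).* Choose $0<\eta<1/4$ with $70\sqrt\eta<a$. Take $R_0(t)=g(t/2)$ and $\lambda=1-\eta$, so that $\lambda<1\le\lambda_c$. Define $L$ by $\epsilon=e^{-\eta^{3/2}L}$, and put $n=\lceil(1+6\eta)L\rceil$. The spectrum of $\bar R$ consists of $[-\frac12,\frac12]$ and the intervals of radius $1/T_i$ around $\pm\zeta_i$, $i<j$.

Let $F(\xi)=\sum_sw_se^{2\pi i\xi(s-L/2)}$ and $b=\frac12+\eta$. We require that

- $F$ vanish at all points $\xi_k=k/((1+\eta)L)$, $k\in\mathbb Z$, that lie in $[-b,b]$;
- $F$ vanish to order $m_i=\lceil2^{-i}\eta L\rceil$ at $\zeta_i$, for $i<j$.

Since $F(-\xi)=\overline{F(\xi)}$, these are at most $(1+2\eta)(1+\eta)L+2\eta L+2j$ real linear conditions. For large $L$ this number is below $n$, so a unit solution $w$ exists.

On the intervals around $\pm\zeta_i$, Taylor's formula gives
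$$|F|\le\sqrt n\,\big(e\pi2^i/(\eta T_i)\big)^{m_i}\le\sqrt n\,e^{-L},$$
provided each $T_i$ was taken large enough in terms of $i$ and $\eta$.

For the central interval we use the window of Knab (1979). Put $u(\xi)=\pi\eta L\sqrt{b^2-\xi^2}$ and $H=F\sinh(u)/u$. This function is entire, of exponential type at most $\pi(1+\eta)L$, and square integrable on the line. It vanishes at the $\xi_k$ in $[-b,b]$, and $|H|\le\sqrt n\min(1,1/|u|)$ outside that interval. The sampling theorem gives
$$\sup_{\mathbb R}|H|^2\le\sum_k|H(\xi_k)|^2\le CL^2.$$
On $[-\frac12,\frac12]$ we have $u\ge\pi\eta^{3/2}L$, so $|F|\le CL^2e^{-\pi\eta^{3/2}L}$ there.

Thus $v\le\epsilon^2$ for large $L$. By Stirling's formula, $P(N(E_1)=n)\ge e^{-70\eta^2L}$ for large $L$. Hence $q\ge\epsilon^{70\sqrt\eta}/(n+1)$, which gives (14). ∎

**Proof of Theorem 4.** The decay assumptions allow a choice of $a$ in Theorem 1 with $\int\|h\|^d|R(h)|^a\,dh<\infty$. Put $b=\mathrm{Diam}(B)$, which tends to infinity. For $\|y\|\ge2b$,
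$$I(B,B+y)\le Cb^d\int_{\|h\|\ge b}|R(h)|^a\,dh\to0.$$

Let $T_y=\tau_B(\hat\theta_{B+y}-\theta)$ and $\hat J(x)=P^*(T_{Y_1}\le x)$. At continuity points of $J$ we have $E\hat J(x)\to J(x)$. By (2),
$$\mathrm{Var}\,\hat J(x)\le\frac{(4b)^d}{(1-c)^d|K|}+\sup_{\|y\|\ge2b}\sqrt{I(B,B+y)}\to0.$$
Part (a) follows because $\tau_B(\hat\theta_K-\theta)\xrightarrow{P}0$.

In (b), the variables $T_0^2$ are uniformly integrable, and
$$E\int_{|x|>M}x^2\,d\hat J=E[T_0^2;|T_0|>M].$$
So $d_2(\hat J,J)\xrightarrow{P}0$ in the Mallows metric. Coupling the summands independently shows that the $P^*$-law of $l^{-1/2}\sum_i(T_{Y_i}-E^*T_{Y_i})$ is within $d_2(\hat J,J)$ of the normal law $J$. Since $l|B|/|K|\to1$, both conclusions follow. ∎
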